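# The rank of the independent set problem in almost all graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the problem of finding a heaviest independent set in a graph with $n$ vertices, formulated with all clique constraints. Its rank is the number of rounds of Chvátal's cuts after which the integrality constraint can be dropped. We prove that almost every graph admits weights for which the rank is at least $cn$, where $c$ is a positive constant. For almost every graph, no weights give rank above $O(n\log n\log\log n)$. With unit weights, the rank for almost every graph is $(1+o(1))\log_2 n\cdot\ln n$. Finally, every large graph with no clique or independent set of more than $C\log n$ vertices admits weights for which the rank is at least $n^{\varepsilon}$, where $\varepsilon>0$ depends only on $C$.

## 1. Typical graphs and special graphs

Two lower bounds provide our point of departure. Both concern the problem of maximizing $\sum x_v$ subject to

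$$(1.1)\qquad x_v\ge 0\quad(v\in V),\qquad \sum_{v\in A}x_v\le 1\quad(A\text{ a clique of }G)$$

and integrality. Here $G$ is a graph with vertex set $V$ of size $n$. Its largest independent sets have size $\alpha$ and its largest cliques have size $\omega$. We write $\log$ for the logarithm to base two.

**Theorem 1.1** (Chvátal [4, proof of Corollary 7.3]). *The rank of this problem exceeds $\log(n/(\alpha\omega))-1$.*

**Theorem 1.2** (Chvátal, Cook and Hartmann [5]). *For some $c>0$, there are arbitrarily large graphs for which the rank of this problem exceeds $cn$.*

Erdős [8] showed that almost all graphs satisfy $\alpha,\omega\le 2\log n$. ("Almost all" means a proportion tending to one among the graphs on $n$ labelled vertices.) So the first theorem gives a bound of about $\log n$ that applies nearly everywhere. The second gives a much larger bound, but only for exceptional graphs. Indeed, [5] also contains the upper bound $O(\alpha\log n)$, and the methods of that paper place the rank for a typical graph between two constant multiples of $\log^2n$.

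How far can Theorem 1.1 be improved on the graphs to which Chvátal applied it? The answer depends on whether the vertices carry weights. With unit weights we find the asymptotic value for almost all graphs (Theorem 7.1). With weights the picture changes: linear rank occurs in almost all graphs, and this is best possible up to a factor $O(\log n\log\log n)$ (Theorem 3.1). The Ramsey property $\alpha,\omega=O(\log n)$ is by itself enough to force polynomial rank for suitable weights (Theorem 4.1). We know of no earlier bound above the order $\log^2 n$ for either class of graphs, with or without weights.

For comparison, the largest rank of a polytope in the unit cube has order $n^2$, by results of Rothvoß and Sanità [13] and Del Pia [6]. The semidefinite procedure of Lovász and Schrijver [12] solves every weighted independent set problem in at most $\alpha$ rounds. On almost all graphs it therefore needs exponentially fewer rounds than Chvátal's procedure.

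A familiar way to transfer a polyhedral lower bound to random graphs is to find a prescribed hard graph as an induced subgraph, as in [3]. In a typical graph such a subgraph has only $O(\log n)$ vertices. We use instead a configuration in which almost all adjacencies are irrelevant. A heavy set of vertices ensures that an optimal independent set can use only a bounded part of the rest.

## 2. Closures and ranks

The *elementary closure* $Q'$ of a rational polytope $Q$ consists of the points $x\in Q$ that satisfy
$$cx\le\Big\lfloor\max_{y\in Q}cy\Big\rfloor$$
for all integer vectors $c$. It is again a rational polytope, and

$$(2.1)\qquad F'=Q'\cap F\quad\text{for every face }F\text{ of }Q$$

(see [14, Section 23.1]). Let $P=P^0$ be the polytope (1.1), and put $P^{j+1}=(P^j)'$. Each $P^j$ contains the *Edmonds polytope* $E(P)$, the convex hull of the characteristic vectors of independent sets.

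For a vector $w$ of nonnegative integers, the *rank* $r(G,w)$ is the least $j$ such that $wx$ has the same maximum over $P^j$ as over $E(P)$. Theorems 1.1 and 1.2 concern $r(G,\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. We put $r(G)=\max_w r(G,w)$. This is the least $j$ with $P^j=E(P)$, because every facet of $E(P)$ other than $x_v\ge0$ has nonnegative coefficients.

We write $x(S)=\sum_{v\in S}x_v$, and $\alpha(S)$ for the size of a largest independent subset of $S$. The characteristic vector of $S$ is $\chi(S)$, and that of $\{v\}$ is $\chi(v)$. Our lower bounds use the following criterion, which goes back to [5].

**Lemma 2.1.** *Let $z\in P^j$. Suppose that whenever an integral inequality $cx\le d$ is valid for $E(P)$ and violated by $z$, some $z'\in P^j$ has $cz'\ge d+1$. Then $z\in P^{j+1}$.*

**Proof.** Given an integer vector $c$, let $d$ be the integer part of its maximum over $P^j$. Then $cx\le d$ is valid for $E(P)$, and no $z'\in P^j$ has $cz'\ge d+1$. Hence $cz\le d$. ∎

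## 3. The main theorem

**Theorem 3.1.** *There are positive constants $c$ and $C$ such that almost all graphs $G$ with $n$ vertices satisfy*
$$cn\le r(G)\le Cn\log n\log\log n .$$

In this section we describe a configuration that forces high rank. Section 5 finds it in almost all graphs, and Section 6 proves the upper bound.

Let $H$ be the graph with vertices $p,q,b,r_1,r_2,r_3,r_4$ in which two vertices are adjacent unless they lie together in one of the sets

$$C_1=\{p,r_1\},\quad C_2=\{r_1,r_2\},\quad C_3=\{r_2,r_3\},$$
$$C_4=\{r_3,r_4\},\quad C_5=\{r_4,p,b\},\quad C_6=\{b,q\}.$$

Thus $H$ is the familiar wheel with five spokes and hub $q$, with one extra vertex $b$. The six sets are its maximal independent sets, and

$$(3.1)\qquad \chi(C_1)-\chi(C_2)+\chi(C_3)-\chi(C_4)+\chi(C_5)-\chi(C_6)=2\chi(p)-\chi(q).$$

A *chain of length $N$* in $G$ consists of a set $W\subset V$, independent subsets $J_1,\dots,J_N$ of $W$ of size $k=\alpha(W)$, and induced copies $H_1,\dots,H_N$ of $H$ outside $W$. Let $p_t,q_t$ be the copies of $p,q$ in $H_t$, and let $U$ be the set of all vertices of the $H_t$. We require that:

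(i) $p_t=q_{t+1}$ for $t<N$, and the copies are otherwise disjoint;

(ii) no edge joins $J_t$ to $H_t$;

(iii) for each independent $k$-subset $J$ of $W$, the vertices of $U$ with no neighbour in $J$ all lie in a single copy $H_t$.

Nothing is assumed about edges between different copies.

**Lemma 3.2.** *If $G$ contains a chain of length $N$, then $r(G)\ge N/8$.*

**Proof.** We first choose the weights. In $H_t$, with $\theta=2^{-t}$, give the weight $\theta$ to $p,r_2,r_4$, the weight $1-\theta$ to $r_1,r_3$, the weight $2\theta$ to $q$, and the weight $1-2\theta$ to $b$. This is consistent with (i), and each $C_i$ gets total weight one. Give the weight $|U|$ to each vertex of $W$, and zero to all remaining vertices. (Multiplication by $2^N$ makes the weights integral.)

By (iii), an independent set with $k$ vertices in $W$ weighs at most $k|U|+1$. One with fewer vertices in $W$ weighs at most $k|U|$. By (ii), the six sets $J_t\cup C_i$, with $C_i$ taken in $H_t$, are independent, and so they are optimal. Let $u_t$ be the average of their characteristic vectors, and define

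$$y_0=u_1,\qquad y_t=\tfrac23y_{t-1}+\tfrac13u_t,\qquad z_t=y_t+\tfrac1{18}\chi(p_t)\qquad(1\le t\le N).$$

Each $y_t$ is an optimal point of $E(P)$, so each $z_t$ weighs more than the integer optimum. The lemma therefore follows from the next statement, applied with $t=N$.

**Claim.** *If $t>8j$, then $z_t\in P^j$.*

**Proof of the Claim.** Let $j=0$. A clique containing $p_t$ misses $J_t$. In $H_t$ it misses $r_1$, $r_4$ and at least one of $r_2,r_3$. Hence it misses $J_t\cup C_2$ or $J_t\cup C_4$, and $u_t$ gives it total value at most $\frac56$. It follows that $u_t+\frac16\chi(p_t)\in P$. The point $z_t$ is a convex combination of this point and $y_{t-1}$, so $z_t\in P$.

For the induction step, let $cx\le d$ be an integral inequality valid for $E(P)$. Let $\gamma_t$ be its coefficient at $p_t$, and put

$$\sigma_t=d-cu_t\ge0,\qquad \tau_t=d-cy_t\ge0,\qquad v_t=cz_t-d=\tfrac1{18}\gamma_t-\tau_t .$$

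The slacks of the six sets $J_t\cup C_i$ are nonnegative and add up to $6\sigma_t$. For $t\ge2$, (3.1) therefore gives $2\gamma_t-\gamma_{t-1}\le6\sigma_t$. Also $\tau_{t-1}=\frac32\tau_t-\frac12\sigma_t$. Consequently

$$v_{t-1}\ \ge\ \tfrac19\gamma_t-\tfrac13\sigma_t-\tfrac32\tau_t+\tfrac12\sigma_t\ \ge\ \tfrac32v_t+\tfrac1{36}\gamma_t .$$

If $v_t>0$, then $\gamma_t$ is a positive integer, and we obtain
$$v_{t-1}+\tfrac1{18}\ge\tfrac32\big(v_t+\tfrac1{18}\big).$$
In particular $v_{t-1}>0$, so the step can be repeated. Since $(3/2)^8>19$, we conclude that $v_t>0$ implies $v_{t-8}>1$ whenever $t>8$.

If $t>8(j+1)$, then both $z_t$ and $z_{t-8}$ lie in $P^j$ by induction. Lemma 2.1 gives $z_t\in P^{j+1}$. This proves the Claim and the lemma. ∎

The use of rapidly growing coefficients to slow down the closure is in the spirit of [13].

## 4. Combinatorial applications: Ramsey graphs

The simplest choice of $W$ is an induced matching. It gives chains of polynomial length without any randomness.

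**Theorem 4.1.** *For every $C>0$ there is an $\varepsilon>0$ with the following property. If $n$ is sufficiently large and $\alpha,\omega\le C\log n$, then $r(G)\ge n^\varepsilon$.*

We use a theorem of Erdős and Szemerédi [9]. For every $C'$ there is an $\eta\in(0,1)$ such that, for large $m$, each graph with $m$ vertices and edge density at most $\eta$ or at least $1-\eta$ has a clique or independent set of size greater than $C'\log m$.

Given $\rho>0$, call a vertex $v$ *lopsided* for a set $S$ if it has fewer than $\rho|S|$ neighbours, or fewer than $\rho|S|$ non-neighbours, in $S\setminus\{v\}$. The next lemma and its proof follow the richness argument of Kwan and Sudakov [11].

**Lemma 4.2.** *For every $C$ there are $\rho,\delta\in(0,\frac18)$ such that each large graph with $\alpha,\omega\le C\log n$ has a set $X$ of at least $\sqrt n$ vertices with the following property. If $S\subset X$ and $|S|\ge n^{-\delta}|X|$, then fewer than $2n^{1/5}$ vertices of $X$ are lopsided for $S$.*

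**Proof.** Take $\eta$ for $C'=5C$, and put $\rho=\eta/8$, $h=\lceil2/\eta\rceil$, $\delta=1/(8h)$. Suppose that no set $X$ has the property.

Start with $X_0=V$. Given $X_{i-1}$ of size at least $\sqrt n$, take a set $S\subset X_{i-1}$ that violates the property. Choose a set $Y_i\subset X_{i-1}$ of $\lceil n^{1/5}\rceil$ vertices that are lopsided for $S$ in the same direction.

If they have few neighbours in $S$, then at most $|S|/4$ vertices of $S$ have more than $4\rho|Y_i|$ neighbours in $Y_i$. Delete these vertices and $Y_i$ from $S$ to obtain $X_i$. In the other direction, do the same with non-neighbours. Then $|X_i|\ge|S|/2\ge n^{-2\delta}|X_{i-1}|$, so we can make $2h$ steps.

Some $h$ of the disjoint sets $Y_i$ have the same direction. In their union, either the edges or the non-edges have density at most $1/h+4\rho\le\eta$. The union therefore contains a clique or independent set of size greater than $5C\log n^{1/5}=C\log n$, a contradiction. ∎

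**Proof of Theorem 4.1.** Let $k=\lfloor\beta\log n\rfloor$, where the constant $\beta\in(0,\frac1{20})$ is so small that $\rho^{2k+12}\ge n^{-\delta}$ for large $n$.

We prescribe a chain of length $N=2^k$. Let $W$ be an induced matching with $k$ edges. List its $2^k$ maximum independent sets as $J_1,\dots,J_N$ so that consecutive ones differ on just one edge (a Gray code). Take copies $H_t$ as in (i). Prescribe the non-neighbours in $W$ of a vertex $u\in U$ to be the union of the sets $J_t$ with $u\in H_t$. The union $J_t\cup J_{t+1}$ contains no third maximum independent set, so (ii) and (iii) hold.

This pattern has $M=2k+6N+1=O(n^{1/20})$ vertices. We place them in $X$ one at a time, beginning with $W$. Each has a prescribed relation to at most $2k+12$ earlier vertices. The *candidates* for an unplaced vertex are the vertices of $X$ that have the prescribed relations to those already placed.

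At each step choose an unused candidate that is not lopsided for any current candidate set. Each prescribed relation then leaves at least a fraction $\rho$ of the candidate set concerned. So all candidate sets keep size at least $n^{-\delta}|X|\ge n^{3/8}$. At most $M+2Mn^{1/5}=O(n^{1/4})$ choices are forbidden at any step, and the placement can be completed. By Lemma 3.2, $r(G)\ge n^\beta/16$. ∎

## 5. Combinatorial applications: almost all graphs

For a chain of linear length we need a different set $W$. In a *random graph*, each pair of vertices is an edge independently with probability $\frac12$.

Let $\alpha(W)\le k$, and let $J,J'$ be disjoint independent $k$-subsets of $W$. Denote by $\pi(J,J')$ the probability that a uniformly random subset of $W$ contains $J$, $J'$ and no other independent $k$-set. For intersecting sets put $\pi(J,J')=0$. Clearly

$$(5.1)\qquad \pi(J,J')\le4^{-k}.$$

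**Lemma 5.1.** *For each large $k$ there is an $s\le2k2^{k/2}$ such that, with probability at least $1/500$, a random graph with $s$ vertices contains a set $W$ with $\alpha(W)=k$ and a nonempty family $\mathcal J$ of independent $k$-subsets of $W$ satisfying*

$$(5.2)\qquad \sum_{J'\in\mathcal J}\pi(J,J')\ge\frac{2^{-k}}{100}\qquad(J\in\mathcal J).$$

**Proof.** Let $s$ be the least integer for which
$$\lambda=\binom sk2^{-\binom{k+1}2}\ge\frac1{10}.$$
Then $2^{k/2}\le s\le2k2^{k/2}$, and $\lambda\to\frac1{10}$ as $k\to\infty$.

In every independent $(k+1)$-set, mark one vertex chosen uniformly at random. Let $W$ be the set of unmarked vertices, so that $\alpha(W)\le k$. Let $R$ be a uniformly random set of vertices.

Fix disjoint $k$-sets $J,J'$, and condition on both being independent and contained in $R$. We estimate the probabilities of two failures:

(a) $R$ contains a third independent $k$-set;

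(b) a vertex of $J\cup J'$ is marked.

Sets disjoint from $J\cup J'$ contribute at most $\lambda$ to (a). The $(k+1)$-sets with just one vertex in $J\cup J'$ contribute at most $2k\lambda/(k+1)\le2\lambda$ to (b).

Every other relevant set has $k-j$ vertices outside $J\cup J'$, where $1\le j\le k$. Suppose that it has $a$ vertices in $J$ and $b$ in $J'$. Then $a+b=j$ in (a), and $a+b=j+1$ in (b). In both cases, the sets with given $j,a,b$ contribute at most

$$(5.3)\qquad \mu_j\binom ka\binom kb2^{-ab},\qquad\text{where }\ \mu_j=\binom s{k-j}2^{-\binom{k+1}2+\binom{j+1}2}.$$

*Case 1.* $j\le3k/4$. Here
$$\mu_j\le\lambda\Big(\frac{k\,2^{(j+1)/2}}{s-k}\Big)^j\le(3k2^{-k/8})^j.$$
For either failure, the sum of $\binom ka\binom kb$ is at most $(2k)^{j+1}$. So these terms add up to $o(1)$.

*Case 2.* $j>3k/4$. Put $i=k-j$, and assume by symmetry that $b\le a$. Then $\mu_j\le(s2^{-3k/4})^i$, $\binom ka\le k^{i+b}$ and $a\ge3k/8$. Hence (5.3) is at most $(2k^22^{-k/4})^{i+b}$. The term with $i=b=0$ does not occur: in (a) it describes $J$ itself, and in (b) it requires $a=k+1$. So these terms also add up to $o(1)$.

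Thus neither failure occurs with conditional probability at least $1-3\lambda-o(1)$. Let $\Pi$ be the sum of $\pi(J,J')$ over the unordered pairs of independent $k$-subsets of $W$. It is a sum of probabilities of disjoint events, so $\Pi\le1$. We have shown that
$$\mathbb E\,\Pi\ge\tfrac12\lambda^2(1-3\lambda)-o(1)\ge\tfrac1{300}.$$

The number $M$ of independent $k$-subsets of $W$ has mean at most $\lambda2^k\le2^k/9$. The variable $\Pi-M2^{-k}/100$ is therefore at most one and has mean at least $1/450$. So it is positive with probability at least $1/450$.

When it is positive, start with all $M$ sets and repeatedly discard one that violates (5.2) within the remaining family. The pairs lost in this way carry less than $M2^{-k}/100<\Pi$ in total. Hence a nonempty family remains. ∎

**Proof of the lower bound in Theorem 3.1.** Choose a constant $D$, divisible by six, such that $D/6$ independent trials with success probability $2^{-21}$ give at least two successes with probability at least $7/8$. Let $k$ be the largest integer with $2^k\le n/(6000D)$.

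Split the vertices of the random graph into halves $V_0$ and $V_1$, with $|V_1|\ge n/2$. The number of disjoint $s$-sets that fit into $V_0$ tends to infinity. So, with probability tending to one, $V_0$ contains $W$ and $\mathcal J$ as in Lemma 5.1. Fix them, having looked only at pairs inside $V_0$.

The *type* of $u\in V_1$ is the family of all independent $k$-subsets of $W$ in which $u$ has no neighbour. Types of different vertices are independent of each other and of the edges inside $V_1$. For disjoint $J,J'$, the type $\{J,J'\}$ has probability $\pi(J,J')$.

We grow a forest on $\mathcal J$ by depth-first search, a device used for long paths in random graphs by Ajtai, Komlós and Szemerédi [1]. Initially all members of $\mathcal J$ are *unseen*, all vertices of $V_1$ are *free*, and a stack is empty. Each set placed on the stack will carry an *entering vertex*. One step of the search runs as follows.

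(1) Remove the top set $J$ from the stack. If the stack is empty, choose an unseen $J$ as a new root and declare it seen.

(2) Ask the free vertices in turn whether their type is $\{J,J'\}$ for some unseen $J'\in\mathcal J$ disjoint from $J$. After a positive answer, the vertex ceases to be free and $J'$ becomes a seen child of $J$. Stop after $D$ positive answers. If there are fewer, the step fails.

(3) Divide the $D$ vertices into groups of six. In each group assign the roles $p,b,r_1,\dots,r_4$ in a fixed order. A group is *good* if it induces $H$ together with the entering vertex of $J$ in the role of $q$. At a root every group is good. If fewer than two groups are good, the step fails.

(4) Take two good groups. The vertex $p$ of each has some type $\{J,J'\}$. Place $J'$ on the stack, with this $p$ as its entering vertex.

We make $T=\lfloor2^k/(200(D+1))\rfloor$ steps. At most $2^k/200$ sets are ever seen, and at least $n/3$ vertices stay free. By (5.1) and (5.2) we have $|\mathcal J|\ge2^k/100$, so a new root is always available.

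Consider a question in (2). All earlier questions put to the same vertex were answered negatively. They concerned pairs containing a set treated in an earlier step, and the present pairs contain no such set. These answers can therefore only raise the probability of a positive answer now. By (5.1) and (5.2), this probability is at least
$$\frac{2^{-k}}{100}-\frac{2^k}{200}\,4^{-k}=\frac{2^{-k}}{200}.$$
The number of positive answers thus dominates the minimum of $D$ and a binomial variable with mean at least $10D$. By Chebyshev's inequality, (2) fails with probability at most $1/8$.

The pairs examined in (3) have not been examined before, and each group involves its own 21 pairs. So (3) also fails with probability at most $1/8$.

Each step therefore succeeds with probability at least $3/4$, whatever the past. With probability tending to one, at least $2T/3$ steps succeed. The stack then ends with at least $T/3$ sets. They lie in one tree, and their depths are distinct except possibly for the top two. So this tree has a branch $J_0,J_1,\dots,J_{N+1}$ from its root to a set on the stack, with $N\ge T/3-2$.

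For $1\le t\le N$, let $H_t$ consist of the entering vertex of $J_t$ and the good group that contains the entering vertex of $J_{t+1}$. Conditions (i) and (ii) hold by construction.

The types of the vertices of $U$ are distinct edges of the forest. Hence $J_t$, for $1\le t\le N$, belongs to the types of precisely the seven vertices of $H_t$. Any other independent $k$-subset of $W$ belongs to the type of at most one vertex of $U$. This proves (iii).

Since $T$ is at least a constant multiple of $n$, Lemma 3.2 completes the proof. ∎

## 6. Closing a gap

The upper bound uses the method of Eisenbrand and Schulz [7], who treat the weights one binary digit at a time and argue by induction over faces. Here the induction needs only $\alpha$ levels.

**Lemma 6.1.** *Let $w$ be a vector of nonnegative integers, and let $d$ be the largest weight of an independent set. If $g$ is a nonnegative integer and $wx\le d+g$ on $P^j$, then $r(G,w)\le j+2g+2\alpha$.*

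**Proof.** For an independent set $I$, let $P^i_I$ be the face of $P^i$ on which $x_v=1$ for all $v\in I$. We show that, for $0\le h\le g$,

$$(6.1)\qquad wx\le d+g-h\ \text{ on }P^i_I\quad\text{whenever }\ i\ge j+2(h+\alpha-|I|).$$

The case $I=\emptyset$, $h=g$ is the lemma.

We use induction on $h+\alpha-|I|$. The case $h=0$ is the hypothesis. For $h>0$, put
$$i=j+2(h+\alpha-|I|)-2,\qquad \gamma=d+g-h+1>d.$$
By induction $wx\le\gamma$ on $P^i_I$. Let $F$ be the face, possibly empty, where equality holds.

Let $v\notin I$. If $v$ has a neighbour in $I$, then $x_v=0$ on $F$. Otherwise (6.1) for $I\cup\{v\}$ shows that $x_v<1$ on $F$. In both cases $x_v=0$ on $F'$. So $F'$ can contain only $\chi(I)$, whose weight is less than $\gamma$. Hence $F'$ is empty.

By (2.1), $wx<\gamma$ on $P^{i+1}_I$. By (2.1) again, $wx\le\gamma-1$ on $P^{i+2}_I$. ∎

**Theorem 6.2.** *If all weights are less than $2^L$, where $L$ is a positive integer, then $r(G,w)\le r(G,\mathbf 1)+4\alpha L$. Moreover, every graph satisfies $r(G)\le8\alpha n\log(\alpha+1)$.*

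**Proof.** Write $w=2w'+u$, where $w'$ is integral and $u$ is a zero-one vector. Let $d$ and $d'$ be the integer optima for $w$ and $w'$. If $j\ge\max(r(G,w'),r(G,\mathbf 1))$, then on $P^j$ we have
$$wx\le2d'+\alpha\le d+\alpha.$$
Lemma 6.1 gives $r(G,w)\le j+4\alpha$, and the first assertion follows by induction on $L$.

A facet of $E(P)$ other than $x_v\ge0$ contains $n$ linearly independent zero-one vectors, each with at most $\alpha$ ones. By Cramer's rule and Hadamard's inequality, it has integer coefficients not exceeding $(\alpha+1)^{n/2}$. Also $r(G,\mathbf 1)\le2n$, by Lemma 6.1 with $j=0$ and $g=n-\alpha$. Thus
$$r(G)\le2n+4\alpha+2\alpha n\log(\alpha+1)\le 8\alpha n\log(\alpha+1).\qquad∎$$

Almost all graphs have $\alpha\le2\log n$, so Theorem 3.1 is now proved.

## 7. Unit weights

We return to the problem exactly as it is posed in [4].

**Theorem 7.1.** *For every $\varepsilon>0$, almost all graphs satisfy*
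$$(1-\varepsilon)\log n\,\ln n\ \le\ r(G,\mathbf 1)\ \le\ (1+\varepsilon)\log n\,\ln n .$$

The two steps in the next lemma are those of [5]. To obtain matching constants we apply them at every scale $n^\beta$, with $a$ close to $2\beta\log n$.

**Lemma 7.2.** *Let $a$ and $s$ be positive integers.*

(i) *Suppose that every set of $s$ vertices contains an independent $a$-set. If $0<t\le1/s$ and $t\mathbf 1\in P^j$, then $\frac a{a+1}t\mathbf 1\in P^{j+1}$.*

(ii) *Let $s>a$, and suppose that $x(T)\le a$ on $P^j$ for all $T\subset S$ with $|T|\le s$. Then $x(S)\le a$ on $P^{j+h}$ whenever $h\ge0$ and $(s-a)(1+1/a)^h\ge|S|$.*

**Proof.** (i) The point $z=\frac a{a+1}t\mathbf 1$ lies in $P^j$ by convexity. Suppose that it violates an integral inequality $cx\le d$ valid for $E(P)$. Let $S$ be the set of vertices with $c_v>0$. Since $d\ge0$ and $c_v\le d$ for all $v$, we have $d<cz\le d|S|t$. Hence $|S|>s$, and so $d\ge\alpha(S)\ge a$. It follows that $c(t\mathbf 1)>d(1+1/a)\ge d+1$, and Lemma 2.1 applies.

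(ii) Let $s'$ be the largest integer less than $s(1+1/a)$. If $T\subset S$ and $s<|T|\le s'$, averaging over the $s$-subsets of $T$ gives $x(T)<a+1$ on $P^j$. Hence $x(T)\le a$ on $P^{j+1}$. Since $s'-a\ge(s-a)(1+1/a)$, the assertion follows by repetition. ∎

Part (ii) requires all small subsets, and some of these contain unusually large independent sets. The following partition, together with Lemma 6.1, removes this difficulty.

**Lemma 7.3.** *Fix $\beta,\varepsilon\in(0,1]$ and put $a=\lceil(2\beta+\varepsilon)\log n\rceil$. In almost all graphs, every set $T$ of at most $n^\beta$ vertices can be partitioned into $O(\sqrt{\log n})$ sets $S$ with $\alpha(S)<a$.*

**Proof.** Put $\eta=\varepsilon/6$ and $L=a^22^{\sqrt{\log n}}$. We need two properties of almost all graphs.

First, every set of at most $L$ vertices has only $n^{O(1)}$ independent subsets. We count them in the manner of Kleitman and Winston [10]. By Hoeffding's inequality, a given $m$-set spans fewer than $m(m-1)/8$ edges with probability at most $e^{-m(m-1)/16}$. So in almost all graphs, every set of $m\ge20\log n$ vertices contains a vertex adjacent to at least a quarter of the others.

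Let $f(m)$ be the largest number of independent subsets of a set with at most $m$ vertices. Remove such vertices one by one until fewer than $20\log n$ remain. Classifying the independent subsets by their first removed vertex, if any, we get
$$f(m)\le n^{20}+mf(3m/4).$$
Hence $f(L)\le n^{20}(L+1)^{O(\log L)}=n^{O(1)}$.

Second, call a sequence of $a$-sets *scattered* if each contains at least $(1-\eta)\binom a2$ pairs that lie in no earlier one. In almost all graphs, no set of $s$ vertices, with $1\le s\le n^\beta$, contains a scattered sequence of $s$ independent $a$-sets. Indeed, the expected number of such configurations is at most
$$\sum_{s\ge1}\Big(n\cdot n^{\beta a}\,2^{-(1-\eta)\binom a2}\Big)^s.$$
This tends to zero, since $(1-\eta)(\beta+\varepsilon/2)\ge\beta+\varepsilon/4$.

Now take a maximal scattered sequence of independent $a$-sets in $T$. Let $\Gamma$ be the graph on $T$ formed by the pairs that these sets cover. It has fewer than $|T|a^2/2$ edges. So the set $T_1$ of vertices with $\Gamma$-degree above $L$ has size at most $|T|2^{-\sqrt{\log n}}$.

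By maximality, each independent $a$-set $I\subset T\setminus T_1$ spans more than $\eta\binom a2$ edges of $\Gamma$. Thus some vertex of $I$ has more than $\eta(a-1)$ of its $\Gamma$-neighbours in $I$. Call this set of neighbours a *witness* for $I$. A witness is an independent subset of a $\Gamma$-neighbourhood of size at most $L$. By the first property there are only $n^{O(1)}$ witnesses.

Colour $T\setminus T_1$ at random with $K$ colours. A witness is monochromatic with probability at most $K^{1-\eta(a-1)}$. So for a sufficiently large constant $K$, some colouring has no monochromatic witness. Its colour classes satisfy $\alpha(S)<a$.

Repeat the argument on $T_1$ with new colours. After at most $\sqrt{\log n}+1$ repetitions no vertices remain. ∎

**Proof of Theorem 7.1.** Fix a large integer $m$, and put $s_i=\lfloor n^{i/m}\rfloor$. We may assume that $\alpha,\omega\le2\log n$.

For the lower bound we use a result of Bollobás [2]. For fixed $\xi>0$ and large $s$, a random graph with $s$ vertices has no independent set of size at least $(2-\xi)\log s$ with probability at most $\exp(-s^{3/2})$. There are at most $n^{s_i}$ sets of size $s_i$. So in almost all graphs, for $1\le i\le m$, every such set contains an independent set of size $a_i=\lceil(2-1/m)\log s_i\rceil$.

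The point $\mathbf 1/s_1$ lies in $P$. By Lemma 7.2(i) and convexity, if $\mathbf 1/s_i\in P^j$, then $\mathbf 1/s_{i+1}\in P^{j+h}$ for $h=\lfloor a_i\ln(s_{i+1}/s_i)\rfloor$. The point $\mathbf 1/s_{m-1}$ still has value greater than $\alpha$. Therefore
$$r(G,\mathbf 1)\ge(1-o(1))\Big(2-\frac1m\Big)\sum_{i=1}^{m-2}\frac i{m^2}\ \log n\,\ln n .$$
The coefficient of $\log n\ln n$ tends to one as $m\to\infty$.

For the upper bound, let $j_i$ be the least $j$ such that $x(T)\le\alpha(T)$ on $P^j$ for all sets $T$ with $|T|\le s_i$. Thus $j_0=0$ and $r(G,\mathbf 1)\le j_m$. Let $|T|\le s_i$, and put $a=\lceil\frac{2i+1}m\log n\rceil$. By Lemma 7.3, partition $T$ into $O(\sqrt{\log n})$ sets $S$ with $\alpha(S)<a$.

We apply Lemma 7.2(ii) to each $S$, with $j=j_{i-1}$. For $i>1$ we take $s=s_{i-1}$. For $i=1$ we take $s=a+1$, which is allowed because any $a+1$ vertices of $S$ span an edge. In either case, $x(S)\le a$ holds after at most $(1+o(1))\,a\ln n/m$ further rounds.

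At that point $x(T)=O(\log^{3/2}n)$. By Lemma 6.1 with $w=\chi(T)$, another $O(\log^{3/2}n)$ rounds give $x(T)\le\alpha(T)$. Hence
$$j_m\le(1+o(1))\sum_{i=1}^m\frac{2i+1}{m^2}\ \log n\,\ln n=\Big(1+\frac2m+o(1)\Big)\log n\,\ln n .$$
Since $m$ is arbitrary, the theorem follows. ∎

By Theorems 6.2 and 7.1, weights bounded by a fixed power of $n$ give rank $O(\log^2n)$ in almost all graphs. Large weights are thus essential in Theorem 3.1. We have not determined where in the range from $n$ to $n\log n\log\log n$ the typical order of $r(G)$ lies.
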